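\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\tZ}{\tilde{Z}}
\newcommand{\tN}{\tilde{N}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\ta}{\tilde{\alpha}}
\newcommand{\one}{\mathbf{1}}

\title{\bf The Exact Lifespan and the Sharp Compatibility Condition for a Class of Scalar Forward-Backward Stochastic Systems with Random Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
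In this paper, we determine how long a scalar coupled forward-backward stochastic differential equation with random jumps is guaranteed to be solvable. The coefficients are random and continuously differentiable, and the forward diffusion and jump coefficients do not contain the martingale integrands. If the Jacobian of the coefficients stays in a given bounded set and the slopes of the terminal function stay in a given interval, the equation is uniquely solvable up to the explosion time of an explicit planar ordinary differential equation. For a compact set and a finite intensity measure, some equation in the class has no solution at exactly that time. We then find the necessary and sufficient pointwise condition for solvability on all horizons when the coupling is through the drift only. It is strictly stronger than the condition proposed by Zheng and Shi for partially observed systems. A smooth, deterministic, nondegenerate example satisfies their condition and has no solution, from any initial state, beyond an explicit horizon.

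\section{Introduction}

A coupled {\it forward-backward stochastic differential equation} (FBSDE for short) with Lipschitz coefficients may lose its solvability as the time interval grows. Consider the scalar equation
\begin{equation*}
\left\{
\begin{aligned}
 dx_t&=b(t,x_t,y_t,z_t)dt+\sigma(t,x_t,y_t)dW_t,\\
-dy_t&=g(t,x_t,y_t,z_t)dt-z_tdW_t,\quad t\in[0,T],\\
 x_0&\in\R,\quad y_T=\phi(x_T).
\end{aligned}
\right.
\end{equation*}
Its solvability for small $T$ goes back to Antonelli \cite{Ant93}. Arbitrary horizons were treated by Ma et al. \cite{MPY94} and Delarue \cite{Del02} for nondegenerate Markovian systems, and by Hu and Peng \cite{HP95} and Peng and Wu \cite{PW99} under monotonicity. In 2006, Zhang \cite{Zha06} showed that the {\it compatibility condition}
\begin{equation}\label{zhang}
b_z\sigma_y=0,\qquad b_y+b_z\sigma_x+g_z\sigma_y=0
\end{equation}
gives unique solvability for every $T$ and every Lipschitz $\phi$, even with random coefficients and degenerate noise. He weakened \eqref{zhang} in \cite{Zha17}. Ma et al. \cite{MWZZ15} developed this into a general method, which also allows $\sigma$ to contain $z$. They bound the slope of the decoupling field from above and from below by two separate {\it ordinary differential equations} (ODEs for short), and some of their conditions are necessary for linear equations with constant coefficients. Multidimensional Brownian extensions are given in \cite{HRT22} and \cite{HL22}.

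Now let a compensated Poisson random measure $\tN$ with intensity $\nu$ be present. With $\Theta=(x,y,z,\tz)$, the {\it FBSDE with random jumps} (FBSDEP for short) reads
\begin{equation}\label{fbsdep}
\left\{
\begin{aligned}
 dx_t&=b(t,\Theta_t)dt+\sigma(t,x_t,y_t)\cdot dW_t+\int_{\cE}f(t,x_{t-},y_{t-},e)\tN(de,dt),\\
-dy_t&=g(t,\Theta_t)dt-z_t\cdot dW_t-\int_{\cE}\tz_t(e)\tN(de,dt),\quad t\in[0,T],\\
 x_0&\in\R,\quad y_T=\phi(x_T).
\end{aligned}
\right.
\end{equation}
Tang and Li \cite{TL94} solved the backward equation with jumps (BSDEP for short). Barles et al. \cite{BBP97} observed that its comparison theorem can fail, and conditions which restore it were given by Royer \cite{Roy06} and by Quenez and Sulem \cite{QS13}. Coupled systems were studied by Wu \cite{Wu99} under monotonicity, by Li and Wei \cite{LW14} under monotonicity or on small intervals, and by Shamarova and S\'a Pereira \cite{SP20} through nonlocal parabolic equations. For recent work on McKean--Vlasov systems with jumps, see Feng and Garry \cite{FG26}.

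Our question comes from the work of Zheng and Shi \cite{ZS21} on partially observed control. Their observation drift may depend on $(y,z,\tz)$, so their state equation under the reference probability has the form \eqref{fbsdep} with $\sigma_y=f_y=0$. To solve it on an arbitrary horizon, they proposed the jump analogue of \eqref{zhang},
\begin{equation}\label{ZS}
b_y+b_z\cdot\sigma_x+\int_{\cE}b_{\tz}(e)f_x(e)\nu(de)=0.
\end{equation}
Theorem 2.10 of \cite{ZS21} asserts unique solvability for every $T$ under \eqref{ZS}. We show that this assertion does not hold as stated, and we determine how far any theorem of its kind can go. The contributions are the following.

(1) Suppose that the Jacobian of $(b,\sigma,f,g)$ stays in a bounded set $\cK$ and that the slopes of the random function $\phi$ lie in a compact interval $I$. We prove that \eqref{fbsdep} is uniquely solvable for $T<T^*(\cK,I)$, the explosion time of the planar ODE \eqref{ode}. If $\cK$ is compact and $\nu$ and $T^*$ are finite, some linear equation in the same class has no solution at $T=T^*$ for any $x_0\neq0$ (Theorem \ref{main}). In contrast with \cite{MWZZ15}, the equations for the largest and the smallest slope are coupled, and the coupling alone can cause explosion.

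(2) For $\sigma_y=f_y=0$ and any $\sigma$-finite $\nu$, a bounded set of Jacobians guarantees solvability for all horizons and all random Lipschitz terminal functions if and only if its elements satisfy both \eqref{ZS} and
\begin{equation}\label{null}
b_{\tz}(e)\big(1+f_x(e)\big)=0,\quad \nu\mbox{-a.e.}
\end{equation}
This is Theorem \ref{compat}. So the drift may depend on $\tz(e)$ only where the state after the jump is insensitive to the state before it.

(3) When $\sigma$ and $f$ contain $y$, we classify the constant Jacobians with the same property. Here we assume that $\nu$ is finite and impose a condition which holds whenever there are finitely many marks (Theorem \ref{class}). The role of $b_z\sigma_y$ in \eqref{zhang} is taken by $b_z\cdot\sigma_y+\int|b_{\tz}f_y|d\nu$, with an absolute value.

(4) We give two examples with smooth deterministic coefficients which satisfy \eqref{ZS}. The first is nondegenerate, and has no solution from any initial state once $T>T^*$ (Theorem \ref{example}). The second is a control system of the form studied in \cite{ZS21}, whose state equation has a continuum of solutions for one admissible control (Proposition \ref{control}).

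The sections are arranged in the following way. Section 2 describes the classes of equations and the planar ODE. Section 3 proves the lifespan theorem and derives the compatibility conditions. Section 4 contains the explicit examples, and Section 5 discusses the scope of the results. The Appendix proves the standard small-interval lemma in the form that we use.

\section{Problem Formulation and Preliminaries}

Let $(\Omega,\cF,P)$ carry a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$ with compensator $\nu(de)dt$, where $\nu$ is a $\sigma$-finite measure on a Polish space $\cE$. Let $(\cF_t)$ be their augmented natural filtration. The two Poisson measures of \cite{ZS21} are covered by taking for $\cE$ the disjoint union of the two mark spaces.

Put $H=L^2(\cE,\nu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We always take versions of $H$-valued predictable processes which are jointly measurable with the mark. We write $a^\pm=\max(\pm a,0)$. The space $\mathcal{M}^2[t,T]$ consists of all $\Theta=(x,y,z,\tz)$ such that $x,y$ are real, adapted and RCLL, $z,\tz$ are predictable with values in $\R^d$ and $H$, and
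\begin{equation*}
|\Theta|_{t,T}^2:=\sup_{t\leq s\leq T}\big(|x_s|^2+|y_s|^2\big)+\int_t^T\big(|z_s|^2+\|\tz_s\|^2\big)ds
\end{equation*}
is integrable. All solutions are understood in this space.

A {\it Jacobian} is an element
\begin{equation*}
J=(b_x,b_y,g_x,g_y;\ b_z,g_z,\sigma_x,\sigma_y;\ b_{\tz},g_{\tz},f_x,f_y)
\end{equation*}
of the separable Hilbert space $\mathbb{J}=\R^4\times(\R^d)^4\times H^4$. The {\it slopes} of a function on $\R$ are its difference quotients. Fix a nonempty set $\cK\subset\mathbb{J}$, bounded in norm by $K$, and a compact interval $I=[m_0,M_0]$.

\medskip
{\bf (A1)}\quad The maps $b,g,\sigma,f$ take values in $\R,\R,\R^d,H$, respectively. They are predictable in $(t,\omega)$ and continuously Fr\'echet differentiable in the state variables. Their values at the origin belong to $L^2(dt\times dP)$. Their Jacobian $J(t,\omega,\Theta)$ belongs to $\cK$ for all $(t,\omega,\Theta)$.

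{\bf (A2)}\quad $\phi(\cdot,x)$ is $\cF_T$-measurable, $E|\phi(0)|^2<\infty$, and almost surely all slopes of $\phi$ lie in $I$.

\begin{definition}
Data satisfying {\bf (A1)}, {\bf (A2)} are said to be of class $(\cK,I)$. The set $\cK$ is called \emph{universal} if \eqref{fbsdep} has a unique solution for every $T>0$, every $x_0\in\R$, every compact interval $I$ and all data of class $(\cK,I)$.
\end{definition}

Every pointwise condition on bounded derivatives describes such a set $\cK$. Without jumps, the theorem of \cite{Zha06} says that bounded sets on which \eqref{zhang} holds are universal.

\subsection{Solutions on small intervals}

The next lemma is standard; compare \cite{Ant93}, \cite{LW14} and \cite[Theorem 2.1]{ZS21}. A proof is in the Appendix.

\begin{lemma}\label{local}
Let {\bf (A1)}, {\bf (A2)} hold with $I\subset[-L,L]$. There are $\eta\in(0,1]$ and $\Lambda\geq L$, depending only on $K$ and $L$, with the following properties whenever $0\leq T-t\leq\eta$. For each $\zeta\in L^2(\cF_t)$, equation \eqref{fbsdep} on $[t,T]$ with $x_t=\zeta$ has a unique solution $\Theta^{t,\zeta}$, and
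\begin{equation}\label{stab}
E\big[|\Theta^{t,\zeta}-\Theta^{t,\zeta'}|^2_{t,T}\big|\cF_t\big]\leq\Lambda^2|\zeta-\zeta'|^2.
\end{equation}
Moreover, $\theta(s,a):=y^{s,a}_s$ has a version which is $\Lambda$-Lipschitz in $a$, and $y^{t,\zeta}_s=\theta(s,x^{t,\zeta}_s)$ a.s. for each $s\in[t,T]$.
\end{lemma}

\subsection{The dominating system}

For $J\in\mathbb{J}$ and a slope $p\in\R$, set
\begin{equation*}
\gamma=g_z+pb_z,\qquad \alpha=\sigma_x+p\sigma_y,\qquad \tg=g_{\tz}+pb_{\tz},\qquad \ta=f_x+pf_y,
\end{equation*}
and define
\begin{equation}\label{FQD}
\begin{aligned}
F_J(p)&=g_x+(b_x+g_y)p+b_yp^2+p\,\gamma\cdot\alpha+p\langle\tg,\ta\rangle,\\
Q_J(p,e)&=\big(1+\tg(e)\big)\big(1+\ta(e)\big),\qquad D_J(p)=\int_{\cE}Q_J(p,e)^-\nu(de),\\
G_J(p,p')&=F_J(p)+(p-p')D_J(p).
\end{aligned}
\end{equation}
The {\it dominating system} of the class $(\cK,I)$ is
\begin{equation}\label{ode}
\left\{
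\begin{aligned}
\dot M&=\sup_{J\in\cK}\big[F_J(M)+(M-m)D_J(M)\big]=\sup_{J\in\cK}G_J(M,m),& M(0)&=M_0,\\
\dot m&=\inf_{J\in\cK}\big[F_J(m)-(M-m)D_J(m)\big]=\inf_{J\in\cK}G_J(m,M),& m(0)&=m_0.
\end{aligned}
\right.
\end{equation}
For a Borel set $\cE_0\subset\cE$, the system {\it restricted to $\cE_0$} is obtained by integrating over $\cE_0$ only in the definition of $D_J$, and leaving $F_J$ unchanged.

\begin{lemma}\label{odelemma}
The map $(J,p,p')\mapsto G_J(p,p')$ is finite and Lipschitz on bounded sets. System \eqref{ode} has a unique maximal solution on an interval $[0,T^*)$, where $T^*=T^*(\cK,I)\in(0,\infty]$, and $m\leq M$ there. If $T^*<\infty$, then $|m|+|M|$ is unbounded near $T^*$. In the variables $(M,-m)$, subsolutions and supersolutions obey the componentwise comparison principle. The same holds for every restricted system.
\end{lemma}

\begin{proof}
The function $\psi(v)=((1+v_1)(1+v_2))^-$ is locally Lipschitz on $\R^2$ and vanishes on $[-1,1]^2$. Outside this square, $|\nabla\psi(v)|\leq\sqrt2+|v|\leq3|v|$ a.e. Hence
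\begin{equation*}
|\psi(v)-\psi(v')|\leq3(|v|+|v'|)|v-v'|.
\end{equation*}
By the Cauchy--Schwarz inequality, $D_J(p)=\int\psi(\tg,\ta)d\nu$ is finite and Lipschitz on bounded sets, and so is $G$. Thus the right-hand side of \eqref{ode} is locally Lipschitz. On the diagonal $M=m$ we have $\dot M-\dot m\geq0$. So $\dot M-\dot m\geq-C|M-m|$ on compact time intervals, which preserves $m\leq M$. Since $D_J\geq0$, the right-hand side for each of $M$ and $-m$ is nondecreasing in the other. The comparison principle is then the Kamke--M\"uller theorem for locally Lipschitz cooperative systems \cite{Wal70}.
\end{proof}

\begin{remark}
Without jumps, $F_J$ is the function that drives the dominating ODEs of \cite{MWZZ15}. For $\sigma_y=f_y=0$, both $F_J$ and $Q_J$ occur in Step 4 of the proof of \cite[Theorem 2.10]{ZS21}, where $\log Q_J$ defines a change of probability. That step needs $Q_J>0$, which does not follow from \eqref{ZS}. The term $D_J$ measures the failure of positivity. Where it vanishes, \eqref{ode} splits into two scalar equations.
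\end{remark}

\section{The Exact Lifespan and Compatibility Conditions for FBSDEPs}

We first show that \eqref{ode} bounds the slopes of the decoupling field $\theta$. We then construct an equation whose slope attains these bounds.

\subsection{Variational equation}

Given a bounded predictable $\mathbb{J}$-valued process $(J_s)$, consider the linear system
\begin{equation}\label{lin}
\left\{
\begin{aligned}
 dx_s&=\big[b_xx_s+b_yy_s+b_z\cdot z_s+\langle b_{\tz},\tz_s\rangle\big]ds+(\sigma_xx_s+\sigma_yy_s)\cdot dW_s\\
     &\quad+\int_{\cE}(f_xx_{s-}+f_yy_{s-})\tN(de,ds),\\
-dy_s&=\big[g_xx_s+g_yy_s+g_z\cdot z_s+\langle g_{\tz},\tz_s\rangle\big]ds-z_s\cdot dW_s-\int_{\cE}\tz_s\tN(de,ds).
\end{aligned}
\right.
\end{equation}
If $(s,e)$ is an atom of $N$, then $(x_s,y_s)$ equals
\begin{equation*}
x^e_s:=x_{s-}+f_x(e)x_{s-}+f_y(e)y_{s-},\qquad y^e_s:=y_{s-}+\tz_s(e).
\end{equation*}
A jump can send $x$ to zero or across zero. We therefore work with $y-px$ instead of the quotient $y/x$.

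\begin{lemma}\label{identity}
Let $(x,y,z,\tz)$ solve \eqref{lin}, let $p$ be a deterministic $C^1$ function, and put $A=y-px$. Evaluate $\gamma,\alpha,\tg,\ta$ at $(J_s,p_s)$. Then
\begin{equation}\label{Aeq}
-dA_s=\big[(\dot p_s+F_{J_s}(p_s))x_s+c_sA_s+\gamma\cdot Z_s+\langle\tg,\tZ_s\rangle\big]ds-Z_s\cdot dW_s-\int_{\cE}\tZ_s\tN(de,ds),
\end{equation}
where $c=g_y+pb_y+p\gamma\cdot\sigma_y+p\langle\tg,f_y\rangle$ and $Z_s=z_s-p_s(\sigma_xx_{s-}+\sigma_yy_{s-})$, and where
\begin{equation}\label{post}
\tZ_s(e)=y^e_s-p_sx^e_s-A_{s-},\qquad x^e_s=(1+\ta(e))x_{s-}+f_y(e)A_{s-}.
\end{equation}
\end{lemma}

\begin{proof}
The product rule gives the stated martingale integrands. The $ds$ coefficient of $-dA$ is
\begin{equation*}
(\dot p+g_x+pb_x)x+(g_y+pb_y)y+\gamma\cdot z+\langle\tg,\tz\rangle.
\end{equation*}
Now substitute $y=A+px$, $z=Z+p(\alpha x+\sigma_yA)$ and $\tz=\tZ+p(\ta x+f_yA)$, which hold for a.e. $s$.
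\end{proof}

\subsection{Estimate of the slopes}

Fix $T<T^*(\cK,I)$. Write $p^+_s=M(T-s)$ and $p^-_s=m(T-s)$ for the upper and lower bounds at time $s$; here the superscripts are labels. Let $L$ bound $|p^\pm|$ on $[0,T]$, and take $\eta,\Lambda$ from Lemma \ref{local}.

\begin{lemma}\label{slopes}
Let {\bf (A1)} hold. There is $\eta_1\in(0,\eta]$, depending only on $K$ and $L$, with the following property. Let $0\leq t_0<t_1\leq T$ with $t_1-t_0\leq\eta_1$. Impose at time $t_1$ a terminal function which satisfies {\bf (A2)} there with the interval $[p^-_{t_1},p^+_{t_1}]$. Then, for each $t\in[t_0,t_1]$, the slopes of $\theta(t,\cdot)$ lie in $[p^-_t,p^+_t]$ a.s.
\end{lemma}

\begin{proof}
Constants $C$ depend only on $K$ and $L$. Let $\delta\geq0$ be the least number such that, for every $s\in[t_0,t_1]$, the slopes of $\theta(s,\cdot)$ lie a.s. in
\begin{equation*}
I_s:=[p^-_s-\delta,\ p^+_s+\delta]\cap[-\Lambda,\Lambda].
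\end{equation*}
It is finite by Lemma \ref{local}. We show that $\delta\leq C(t_1-t_0)\delta$.

{\bf Step 1.} Fix $t\in[t_0,t_1)$, $a\in\R$ and $\epsilon>0$, and put $(x,y,z,\tz)=\epsilon^{-1}(\Theta^{t,a+\epsilon}-\Theta^{t,a})$. This process solves \eqref{lin} on $[t,t_1]$ with $x_t=1$ and coefficients
\begin{equation*}
J^\epsilon_s=\int_0^1J\big(s,(1-\lambda)\Theta_s^{t,a}+\lambda\Theta_s^{t,a+\epsilon}\big)d\lambda,
\end{equation*}
where left limits are used in the first two components of $\Theta$. The norm of $J^\epsilon$ is at most $K$. By \eqref{stab} and the continuity of the Jacobian, $\rho^\epsilon_s:=\operatorname{dist}(J^\epsilon_s,\cK)\leq2K$ tends to zero in $ds\times dP$-measure as $\epsilon\downarrow0$.

For each $s$ we have $y_s\in x_sI_s$ a.s. The set $\{(s,x,y):y\in xI_s\}$ is closed. So, almost surely, this inclusion holds for all $s$ and also for the left limits. In particular
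\begin{equation}\label{cone}
|y_s|\leq\Lambda|x_s|,\qquad |y_{s-}|\leq\Lambda|x_{s-}|.
\end{equation}
The predictable set $\{(s,\omega,e):y^e_s\notin x^e_sI_s\}$ a.s. contains no atom of $N$. By the compensation formula it is $ds\times dP\times d\nu$-null. Hence, almost everywhere, $y^e_s=v_s(e)x^e_s$ with a predictable $v_s(e)\in I_s$; we take $v_s(e)=p^+_s$ where $x^e_s=0$.

{\bf Step 2.} Apply Lemma \ref{identity} with $p=p^+$, and write $Q=Q_{J^\epsilon_s}(p_s^+,e)$. Define the set of large marks
\begin{equation*}
B_s=\big\{e:\ |\tg(e)|+|f_x(e)|+\Lambda|f_y(e)|>1/2\big\}.
\end{equation*}
Chebyshev's inequality gives $\nu(B_s)\leq C$, and hence $\int_{B_s}|Q|d\nu\leq C$. By \eqref{post},
\begin{equation*}
(1+\tg)\tZ_s=Q\,(v_s-p_s^+)x_{s-}+(1+\tg)\big[(v_s-p_s^+)f_y-1\big]A_{s-}.
\end{equation*}
Put $\chi=\tg\one_{\cE\setminus B_s}-\one_{B_s}$, so that $\langle\tg,\tZ\rangle=\langle\chi,\tZ\rangle+\int_{B_s}(1+\tg)\tZ d\nu$. Then \eqref{Aeq} becomes
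\begin{equation}\label{Aeq2}
-dA_s=\big[R_sx_s+c'_sA_s+\gamma\cdot Z_s+\langle\chi,\tZ_s\rangle\big]ds-Z_s\cdot dW_s-\int_{\cE}\tZ_s\tN(de,ds),
\end{equation}
with $|c'|+|R|\leq C$ and
\begin{equation*}
R_s=\dot p^+_s+F_{J^\epsilon_s}(p^+_s)+\int_{B_s}Q\,(v_s-p_s^+)d\nu.
\end{equation*}
Since $v_s\in I_s$, we have $Q(v_s-p^+_s)\leq(p^+_s-p^-_s)Q^-+\delta|Q|$. By \eqref{ode} and Lemma \ref{odelemma},
\begin{equation}\label{R}
R_s\leq G_{J^\epsilon_s}(p^+_s,p^-_s)-\sup_{J\in\cK}G_J(p^+_s,p^-_s)+C\delta\leq C(\delta+\rho^\epsilon_s).
\end{equation}

{\bf Step 3.} We use the adjoint process of a linear BSDEP, as in \cite{QS13}, and we stop when $x$ ceases to be positive, as in \cite{Zha06,Zha17}. Let
\begin{equation*}
dh_s=h_{s-}\Big[c'_sds+\gamma\cdot dW_s+\int_{\cE}\chi\,\tN(de,ds)\Big],\qquad h_t=1.
\end{equation*}
We have $-1\leq\chi\leq1/2$ and $\|\chi\|\leq C$. So $h\geq0$ and $E[\sup_sh_s^4|\cF_t]\leq C$, and $h$ vanishes from the first atom $(s,e)$ with $e\in B_s$ onwards. By It\^o's formula and \eqref{Aeq2}, the process $h_sA_s+\int_t^sh_rR_rx_rdr$ is a local martingale. Its supremum is integrable, so it is a martingale.

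Let $\tau=\inf\{s\geq t:x_s\leq0\}\wedge t_1$. We claim that $h_\tau A_\tau\leq0$.
\begin{itemize}
\item If $x_\tau>0$, then $\tau=t_1$, and $A_\tau\leq0$ by the terminal condition.
\item If $x_\tau=0$, then $A_\tau=0$ by \eqref{cone}.
\item If $x_\tau<0$, then $N$ has an atom $(\tau,e)$, because $x_{\tau-}\geq0$. For $e\notin B_\tau$, \eqref{cone} would give $|x_\tau-x_{\tau-}|\leq x_{\tau-}/2$. So $e\in B_\tau$ and $h_\tau=0$.
\end{itemize}
Since $hx\geq0$ on $[t,\tau)$, optional stopping, \eqref{R} and \eqref{stab} give
\begin{equation}\label{quot}
\frac{\theta(t,a+\epsilon)-\theta(t,a)}{\epsilon}-p^+_t=A_t\leq C_0(t_1-t_0)\delta+CE\Big[\int_t^{t_1}h_s|x_s|\rho^\epsilon_sds\Big|\cF_t\Big],
\end{equation}
where $C_0=C_0(K,L)$. By H\"older's inequality with exponents $4,2,4$, the last term tends to zero in $L^1(P)$ as $\epsilon\downarrow0$.

{\bf Step 4.} Put $\mu=p^+_t+C_0(t_1-t_0)\delta$. For fixed $a_0$, the function
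\begin{equation*}
a\mapsto E\big[\big(\theta(t,a)-\theta(t,a_0)-\mu(a-a_0)\big)^+\big]
\end{equation*}
is Lipschitz and vanishes at $a_0$. By \eqref{quot}, its upper right derivative is everywhere nonpositive. So it vanishes for $a\geq a_0$. Taking rational $a_0$ and $a$, we see that all slopes of $\theta(t,\cdot)$ are a.s. at most $\mu$.

Now repeat the argument with $p=p^-$. In this case $Q(v_s-p^-_s)\geq-(p^+_s-p^-_s)Q^--\delta|Q|$, so that $R\geq-C(\delta+\rho^\epsilon)$, while $h_\tau A_\tau\geq0$. After enlarging $C_0$, all slopes are also at least $p^-_t-C_0(t_1-t_0)\delta$. The minimality of $\delta$ gives $\delta\leq C_0(t_1-t_0)\delta$. With $\eta_1=\eta\wedge(2C_0)^{-1}$, this forces $\delta=0$.
\end{proof}

\subsection{An extremal system and the lifespan theorem}

To make \eqref{R} an equality, the slope should move to the opposite end of the interval at every jump with $Q<0$, and stay at the same end at every other jump. The next lemma realizes this rule with a two-state chain.

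\begin{lemma}\label{extremal}
Let $\cK$ be compact, and let $(m,M)$ solve \eqref{ode} restricted to a Borel set $\cE_0$, with lifespan $T_0^*$. Assume either that $T<T_0^*$, or that $T=T_0^*<\infty$ and $\nu(\cE_0)<\infty$. Put $p^+_t=M(T-t)$ and $p^-_t=m(T-t)$ for $t\in(0,T]$, and let $i_0\in\{+,-\}$.

Then there are a predictable $\cK$-valued process $(J_t)$ and an adapted RCLL $\{+,-\}$-valued process $S$, with $S_0=i_0$ and finitely many jumps, with the following property. Every solution of \eqref{lin} on $[0,T]$ with $y_T=p_T^{S_T}x_T$ satisfies
\begin{equation}\label{exact}
y_t=p_t^{S_t}x_t,\qquad t\in(0,T].
\end{equation}
If $T=T_0^*$, then for one choice of $i_0$ there is no solution with $x_0\neq0$.
\end{lemma}

\begin{proof}
A continuous function on $(0,T]\times\cK$ has a Borel selection of maximizers over the compact set $\cK$ \cite[Theorem 18.19]{AB06}. So there are Borel maps $t\mapsto J^i_t\in\cK$, $i=\pm$, such that
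\begin{equation}\label{select}
\dot p^i_t+F_{J^i_t}(p^i_t)-(p^i_t-p^{-i}_t)\int_{B^i_t}Q_{J^i_t}(p^i_t,e)\nu(de)=0,
\end{equation}
where $B^i_t=\{e\in\cE_0:Q_{J^i_t}(p^i_t,e)<0\}$. The measure $\nu(B^i_t)$ is bounded in $t$. This is clear if $\nu(\cE_0)<\infty$. If $T<T^*_0$, it follows from Chebyshev's inequality, because $Q<0$ forces $|\tg|>1$ or $|\ta|>1$. Hence $N$ has only finitely many atoms $(t,e)$ with $e\in B^+_t\cup B^-_t$.

Let $S$ start from $i_0$ and change its state exactly at the atoms with $e\in B_t^{S_{t-}}$. Put
\begin{equation*}
J_t=J_t^{S_{t-}},\qquad B=B_t^{S_{t-}},\qquad p=p_t^{S_{t-}},\qquad p'=p_t^{-S_{t-}}.
\end{equation*}
For a solution of \eqref{lin} with the stated terminal condition, let $A_t=y_t-p_t^{S_t}x_t$. This process follows \eqref{Aeq}, except that it has the additional jump $(p-p')x^e_t$ at each atom with $e\in B$. With $\tZ'=\tZ+\one_B(p-p')x^e$, we obtain
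\begin{equation*}
\begin{aligned}
-dA_t&=\Big[(\dot p+F_{J_t}(p))x_t-(p-p')\int_B(1+\tg)x^e_t\,\nu(de)+c_tA_t+\gamma\cdot Z_t+\langle\tg,\tZ'_t\rangle\Big]dt\\
&\quad-Z_t\cdot dW_t-\int_{\cE}\tZ'_t\tN(de,dt).
\end{aligned}
\end{equation*}
By \eqref{post}, $(1+\tg)x^e_t=Q_{J_t}(p,e)x_{t-}+(1+\tg)f_yA_{t-}$. So the coefficient of $x$ vanishes by \eqref{select}. On each interval $[t_0,T]$ with $t_0>0$, the triple $(A,Z,\tZ')$ is therefore a square integrable solution of a homogeneous linear BSDEP with a uniformly Lipschitz generator and $A_T=0$. Uniqueness for such equations \cite{TL94,BBP97} gives $A=0$, which is \eqref{exact}.

If $T=T_0^*$, choose $i_0$ so that $p^{i_0}_t$ is unbounded as $t\downarrow0$. Almost surely, $S_t=i_0$ for small $t$, and $(x_t,y_t)\to(x_0,y_0)$ as $t\downarrow0$. For $x_0\neq0$ this contradicts \eqref{exact}.
\end{proof}

We can now state our main theorem.

\begin{theorem}\label{main}
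Let $\cK\subset\mathbb{J}$ be nonempty and bounded, and let $(m,M)$ be the maximal solution of \eqref{ode}, with lifespan $T^*=T^*(\cK,I)$.

(i) If $T<T^*$, then \eqref{fbsdep} has a unique solution in $\mathcal{M}^2[0,T]$ for all data of class $(\cK,I)$ and all $x_0\in\R$. It satisfies $y_t=\theta(t,x_t)$, where the slopes of $\theta(t,\cdot)$ lie in $[m(T-t),M(T-t)]$.

(ii) If $\cK$ is compact and $T<T^*$, then both bounds are attained. There are linear data of class $(\cK,I)$ with $y_0=M(T)x_0$ for all $x_0$, and linear data of this class with $y_0=m(T)x_0$ for all $x_0$.

(iii) If $\cK$ is compact, $\nu(\cE)<\infty$ and $T=T^*<\infty$, then there are linear data of class $(\cK,I)$ for which \eqref{fbsdep} has no solution for any $x_0\neq0$.
\end{theorem}

\begin{proof}
For (i) we patch local solutions, as in \cite[Theorem 2.3]{MWZZ15} and \cite[Theorem 2.9]{ZS21}. Take a partition $0=s_0<\dots<s_n=T$ of mesh at most $\eta_1$. Starting from $\theta(T,\cdot)=\phi$, Lemmas \ref{local} and \ref{slopes} define $\theta$ on $[s_{k-1},s_k]$ for $k=n,\dots,1$, with the stated slopes. Next solve the equation on $[s_{k-1},s_k]$ for $k=1,\dots,n$, from the state already reached and with terminal function $\theta(s_k,\cdot)$. The pieces join, since on both sides of $s_k$ we have $y_{s_k}=\theta(s_k,x_{s_k})$. Conversely, any solution satisfies these relations by backward induction. It then equals the constructed one by forward induction.

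Parts (ii) and (iii) follow from Lemma \ref{extremal} with $\cE_0=\cE$, because $p_T^{S_T}\in\{m_0,M_0\}$. For (ii), a solution exists by (i), and we let $t\downarrow0$ in \eqref{exact}.
\end{proof}

\subsection{Compatibility conditions}

Write $F_J(p)=\sum_{k=0}^3F_kp^k$ and $Q_J(p,e)=\sum_{k=0}^2Q_k(e)p^k$. The coefficients that matter are
\begin{equation*}
\begin{aligned}
F_3&=b_z\cdot\sigma_y+\langle b_{\tz},f_y\rangle,&
F_2&=b_y+b_z\cdot\sigma_x+g_z\cdot\sigma_y+\langle b_{\tz},f_x\rangle+\langle g_{\tz},f_y\rangle,\\
Q_2&=b_{\tz}f_y,&
Q_1&=b_{\tz}(1+f_x)+f_y(1+g_{\tz}).
\end{aligned}
\end{equation*}

\begin{lemma}\label{oneside}
Let $\cK=\{J\}$, and consider \eqref{ode} or a restricted system. Suppose that, for one choice of sign,
\begin{equation}\label{growth}
\liminf_{r\to\infty}r^{-2}\big[\pm F_J(\pm r)+(r-1)D_J(\pm r)\big]>0.
\end{equation}
Then the lifespan is arbitrarily small for suitable intervals $I$.
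\end{lemma}

\begin{proof}
For the upper sign, take $I=[0,r]$. Since $\dot m\leq F_J(m)$, there is $s_0>0$, independent of $r$, such that $m\leq1$ up to time $s_0$, as long as the solution exists. During this time, \eqref{growth} gives $\dot M\geq cM^2$ whenever $M$ is large, with a fixed $c>0$. So the lifespan is at most $1/(cr)$ for large $r$. For the lower sign, take $I=[-r,0]$ and exchange the roles of $M$ and $-m$.
\end{proof}

We first treat the equations of \cite[Section 2.2]{ZS21}, which are coupled through the drift only.

\begin{theorem}\label{compat}
Let $\nu$ be $\sigma$-finite, and let $\cK$ be a nonempty bounded set on which $\sigma_y=0$ and $f_y=0$. Then $\cK$ is universal if and only if every $J\in\cK$ satisfies both \eqref{ZS} and \eqref{null}.

If $J\in\cK$ violates one of them, then there are arbitrarily small $T$ and $\cF_T$-measurable random variables $\xi$ with at most two values such that \eqref{lin}, with the constant coefficients $J$ and $y_T=\xi x_T$, has no solution for any $x_0\neq0$.
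\end{theorem}

\begin{proof}
Here $F_3=0$ and $Q_2=0$, while \eqref{ZS} reads $F_2=0$ and \eqref{null} reads $Q_1=0$. If both hold on $\cK$, then $F_J$ is affine and $D_J$ does not depend on $p$, with bounds uniform over $\cK$. So \eqref{ode} has linear growth, $T^*=\infty$ for every $I$, and Theorem \ref{main}(i) applies.

If one of them fails at $J$, choose $\cE_0$ of finite measure with $|F_2|+\int_{\cE_0}|Q_1|d\nu>0$. For the system restricted to $\cE_0$, the two limits in \eqref{growth} are
\begin{equation*}
F_2+\int_{\cE_0}Q_1^-d\nu\qquad\mbox{and}\qquad-F_2+\int_{\cE_0}Q_1^+d\nu.
\end{equation*}
If both were nonpositive, adding them would give $\int_{\cE_0}|Q_1|d\nu=0$, and then $F_2=0$. So one is positive. Now apply Lemmas \ref{oneside} and \ref{extremal} to $\{J\}$.
\end{proof}

When $\sigma$ and $f$ contain $y$, cubic terms appear. We use the following assumption on $J$, which holds in particular when $\nu$ is a finite measure on a finite set.

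\medskip
{\bf (A3)}\quad $\nu(\cE)<\infty$, and $Q_1/Q_2$ is essentially bounded on $\{Q_2\neq0\}$.

\begin{theorem}\label{class}
Let $J\in\mathbb{J}$ satisfy {\bf (A3)}, and put
\begin{equation*}
\kappa=b_z\cdot\sigma_y+\int_{\cE}|b_{\tz}f_y|d\nu,\qquad q=\int_{\cE}(b_{\tz}f_y)^-d\nu,\qquad \ell=\int_{\{Q_2=0\}}|Q_1|d\nu.
\end{equation*}
Then $\{J\}$ is universal if and only if one of the following holds:
\begin{equation*}
(a)\ \ \kappa<0;\qquad\quad (b)\ \ \kappa=\ell=0\mbox{ and }q>0;\qquad\quad (c)\ \ \kappa=\ell=q=F_2=0.
\end{equation*}
\end{theorem}

\begin{proof}
By Theorem \ref{main}, $\{J\}$ is universal exactly when $T^*(\{J\},I)=\infty$ for all $I$. By {\bf (A3)}, for large $|p|$ the function $Q_2p^2+Q_1p$ has the sign of $Q_2$ a.e. on $\{Q_2\neq0\}$. Also $Q_0\in L^1(\nu)$. Hence, as $r\to\infty$,
\begin{equation*}
D_J(\pm r)=qr^2+d_\pm r+O(1),\qquad d_\pm=\mp\int_{\{Q_2<0\}}Q_1d\nu+\int_{\{Q_2=0\}}(\pm Q_1)^-d\nu.
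\end{equation*}
Note that $d_++d_-=\ell$ and $F_3+2q=\kappa$. Fix $a\in\R$. At the point $(M,-m)=(r+a,r)$, the right-hand sides for $M$ and $-m$ are
\begin{equation}\label{V}
\begin{aligned}
V_1&=\kappa r^3+(3a\kappa-aq+F_2+2d_+)r^2+O(r),\\
V_2&=\kappa r^3+(aq-F_2+2d_-)r^2+O(r).
\end{aligned}
\end{equation}
If $V_1,V_2\leq Cr$ for large $r$, then $r(s)=r_0e^{Cs}$ gives a supersolution for every large $r_0$. In that case $T^*=\infty$ for all $I$, by Lemma \ref{odelemma}. If $V_1,V_2\geq cr^2$ for large $r$, with $c>0$, then a solution of $\dot r=cr^2$ gives an exploding subsolution. In that case $T^*<\infty$ for $I=[-r_0,r_0+a]$ with $r_0$ large.

For $\kappa\neq0$, these two criteria with $a=0$ show that $\{J\}$ is universal exactly when $\kappa<0$.

For $\kappa=0$ and $q>0$, choose $a=(F_2+d_+-d_-)/q$. Both expressions in \eqref{V} then equal $\ell r^2+O(r)$. So $\{J\}$ is universal exactly when $\ell=0$.

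For $\kappa=q=0$, we have $F_3=0$ and $d_\pm\geq0$. If $F_2=\ell=0$, then $V_1,V_2=O(r)$. Otherwise one of the limits $\pm F_2+d_\pm$ in \eqref{growth} is positive, and Lemma \ref{oneside} gives explosion.
\end{proof}

\begin{remark}
(1) Without jumps, Theorem \ref{class} gives the alternative $b_z\cdot\sigma_y<0$ or \eqref{zhang}. This is condition (1.10) of \cite{Zha17} for constant coefficients.

(2) Case (b) has no Brownian counterpart. The cubic term is critical there, and yet $F_2$ is unrestricted. For example, let $N$ be a Poisson process of rate one, let $g=0$, and take
\begin{equation*}
dx_t=(ay_t+\mu z_t+\tz_t)dt-y_tdW_t-y_{t-}d\tN_t.
\end{equation*}
Then $\kappa=1-\mu$, $q=1$ and $\ell=0$. So this Jacobian is universal exactly when $\mu\geq1$, whatever $a$ is. The scalar equation $\dot p=F_J(p)$ has global solutions already for $\mu>-1$.

(3) For nonlinear equations with $\nu(\cE)<\infty$, put $w=|F_2|+\int|Q_1|d\nu$. A bounded set $\cK$ is universal if $\kappa\leq-cw^2$ on $\cK$ for some $c>0$. Indeed, at $(M,-m)=(r,r)$ with $r\geq1$, each $J\in\cK$ gives $V_1,V_2\leq\kappa r^3+2wr^2+Cr\leq(C+c^{-1})r$.
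\end{remark}

\section{Explicit Lifespans and a Partially Observed Control System}

Every equation in this section satisfies \eqref{ZS} and violates \eqref{null}.

\subsection{Additive noise}

Let $g=0$ and $b=\langle\beta,\tz\rangle$ with $0\neq\beta\in H$, and let $\sigma,f$ be independent of the state. Then $F_J=0$ and $D_J(p)=\int(1+p\beta)^-d\nu$. Suppose that the image of $\nu$ under $\beta$ is symmetric, and take $I=[-L,L]$ with $L>0$. Then $m=-M$ and $\dot M=M\int(M|\beta|-1)^+d\nu$. Substituting $v=1/M$, we get
\begin{equation*}
T^*=\int_0^{1/L}\frac{dv}{\int_{\cE}(|\beta(e)|-v)^+\nu(de)}.
\end{equation*}
So $T^*=\infty$ exactly when $L\|\beta\|_{L^\infty(\nu)}\leq1$. For unbounded $\beta$, the lifespan is finite however small $L$ is. For instance, let $\nu$ be a probability under which $\beta$ is standard normal. The denominator is then asymptotic to $\sqrt{2/\pi}\,v^{-2}e^{-v^2/2}$, and
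\begin{equation*}
T^*\sim\sqrt{\pi/2}\;L^{-1}e^{1/(2L^2)},\qquad L\downarrow0.
\end{equation*}

\subsection{A deterministic nondegenerate equation without solutions}

The terminal function in Lemma \ref{extremal} is random. The next theorem shows that the lifespan can also be attained by smooth deterministic data with nondegenerate noise. Let $W$ be scalar and let $N$ be a Poisson process of rate one. For $0<L<1$, consider
\begin{equation}\label{ex}
\left\{
\begin{aligned}
dx_t&=(2y_t+\tz_t)dt+dW_t-2x_{t-}d\tN_t,\\
dy_t&=z_tdW_t+\tz_td\tN_t,\quad t\in[0,T],\\
x_0&\in\R,\quad y_T=L\sqrt{1+x_T^2}.
\end{aligned}
\right.
\end{equation}
Here $b_y=2$, $b_{\tz}=1$ and $f_x=-2$. So \eqref{ZS} holds, as do the other hypotheses of \cite[Theorem 2.10]{ZS21}.

\begin{theorem}\label{example}
Put $c=\sqrt{1-L^2}$ and
\begin{equation*}
T_L=\frac{1}{2c}\log\frac{1+L+c}{1+L-c}.
\end{equation*}
If $T<T_L$, then \eqref{ex} has a unique solution for every $x_0$. If $T=T_L$, it has no solution for $x_0\geq0$. If $T>T_L$, it has no solution for any $x_0\in\R$.
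\end{theorem}

\begin{proof}
We have $F_J=0$, $D_J(p)=(1+p)^+$ and $I=[-L,L]$. Along \eqref{ode}, both $1+M$ and $1+m$ stay positive, and their product is the constant $c^2$. Hence $\dot M=(1+M)^2-c^2$, which explodes at $T_L$. Theorem \ref{main}(i) gives the first assertion.

Now let $T\geq T_L$, suppose that a solution exists, and fix $t\in[0,T-T_L]$. Let $w_n$ be the $n$-th derivative of $s\mapsto c^{-1}\sinh(cs)$. For $s\in[t,T]$, define
\begin{equation*}
\Xi_s=w_n(s-t)(x_s+y_s)-w_{n+1}(s-t)x_s,\qquad\mbox{where }n=N_s-N_t.
\end{equation*}
Between jumps, $x$ has drift $2(x+y)+\tz$, and $x+y$ has drift $2(x+y)$. A jump sends $(x,y,n)$ to $(-x,y+\tz,n+1)$. So, after compensating the jumps, the drift of $\Xi$ is
\begin{equation*}
\begin{aligned}
&(w_{n+1}+2w_n)(x+y)-w_{n+2}x-w_{n+1}(2x+2y+\tz)\\
&\qquad+\big[w_{n+1}(y-x+\tz)+w_{n+2}x-w_n(x+y)+w_{n+1}x\big]=w_n(x+y)-w_{n+1}x=\Xi.
\end{aligned}
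\end{equation*}
Thus $e^{-s}\Xi_s$ is a local martingale. Since $c<1$, the functions $w_n$ are bounded on $[0,T]$ uniformly in $n$, so it is a martingale. Also $\Xi_t=-x_t$.

At the point $T-t$ we have $w_n>0$, and $w_{n+1}/w_n$ equals $c\coth(c(T-t))$ or $c\tanh(c(T-t))$. By the definition of $T_L$,
\begin{equation*}
c\coth(cT_L)=1+L,\qquad c\tanh(cT_L)=1-L.
\end{equation*}
Since $T-t\geq T_L$, it follows that $|w_{n+1}/w_n-1|\leq L$. Therefore
\begin{equation*}
\Xi_T\geq w_n(T-t)\,L\Big(\sqrt{1+x_T^2}-|x_T|\Big)>0.
\end{equation*}
We conclude that $x_t<0$ a.s. for each $t\in[0,T-T_L]$. Taking $t=0$ proves the second assertion.

If $T>T_L$, then by right-continuity $x\leq0$ on all of $[0,T-T_L]$ a.s. Every jump reverses the sign of $x$, so
\begin{equation*}
0=E\int_0^{T-T_L}\one_{\{x_t>0\}}dN_t=E\int_0^{T-T_L}\one_{\{x_{t-}<0\}}dN_t=E\int_0^{T-T_L}\one_{\{x_t<0\}}dt=T-T_L,
\end{equation*}
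a contradiction.
\end{proof}

The second Brownian motion and the second Poisson measure of \cite{ZS21} would only add martingale terms to $y$ and $\Xi$. So Theorem \ref{example} holds in that setting too.

\subsection{Nonuniqueness under partial observation}

In \eqref{ex}, the drift is unbounded and the jumps reverse the order of states. Uniqueness can fail without either feature. We use the notation of the control problem in \cite[Section 2]{ZS21}.

Let the hidden jump process $N_1$ be a Poisson process of rate one, and let $\nu_2$ be finite. Take $\psi\in C_c^\infty((-2,2))$ with $\psi(r)=r$ for $|r|\leq1$. Choose $U=\R$, $\lambda=1/2$ and
\begin{equation*}
b_1=f_1=3,\quad \sigma_2=\sigma_3=1,\quad \sigma_1=f_2=f_3=\phi=0,\quad b_2=-\psi(\tz^1),\quad g=-\tfrac12\psi(x-u).
\end{equation*}
These coefficients are deterministic, smooth and bounded, with bounded derivatives. Under the reference probability the observation is $Y=W^2$, and the state equation is
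\begin{equation}\label{po}
\left\{
\begin{aligned}
dx_t&=\psi(\tz^1_t)dt+dW^2_t+3\,dN_1(t),\\
dy_t&=\tfrac12\psi(x_t-u_t)dt+\sum_{i=1}^2z^i_tdW^i_t+\tz^1_td\tN_1(t)+\int_{\cE_2}\tz^2_t(e)\tN_2(de,dt),\\
x_0&=0,\quad y_T=0.
\end{aligned}
\right.
\end{equation}

\begin{proposition}\label{control}
Let $T=3\pi/2$ and take the admissible control $u_t=Y_t$. For every $\epsilon$ with $|\epsilon|\leq\frac12e^{-T/2}$, equation \eqref{po} has a solution with $y_0=\epsilon$.
\end{proposition}

\begin{proof}
Put
\begin{equation*}
\bar x(t)=-2\epsilon e^{t/2}\sin\frac t2,\qquad \bar y(t)=\epsilon e^{t/2}\Big(\cos\frac t2+\sin\frac t2\Big).
\end{equation*}
Both functions are bounded by one on $[0,T]$. They satisfy $\dot{\bar x}=-\bar y$, $\dot{\bar y}=\frac12\bar x+\bar y$ and $\bar y(T)=0$. Let $\tau$ be the first jump time of $N_1$. Set $z^1=z^2=\tz^2=0$ and
\begin{equation*}
x_t=W^2_t+\bar x(t\wedge\tau)+3N_1(t),\qquad y_t=\bar y(t)\one_{\{t<\tau\}},\qquad \tz^1_t=-\bar y(t)\one_{\{t\leq\tau\}}.
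\end{equation*}
Before $\tau$, equation \eqref{po} reduces to the two ODEs above. At $\tau$, the jump of $y$ equals $\tz^1_\tau$. After $\tau$, we have $x-u\geq2$ and $\tz^1=0$, so both terms containing $\psi$ vanish. Finally $y_T=0$.
\end{proof}

In particular, the recursive cost $y_0$ of this control is not determined by the state equation.

\section{Concluding remarks}

We have shown that the planar system \eqref{ode} gives a horizon of unique solvability for the scalar FBSDEP \eqref{fbsdep} under any bounded pointwise constraint on the derivatives. This horizon is exact for compact constraints and finite intensity. For equations coupled through the drift, the condition of \cite{ZS21} must be supplemented by \eqref{null}, and no weaker pointwise condition suffices. These results concern the general observation drift in \cite[Section 2]{ZS21}. They do not bear on the maximum principle in \cite[Section 3]{ZS21}, where that drift does not contain the backward components.

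Apart from Theorem \ref{example} and Proposition \ref{control}, our negative results are statements about classes of equations. An individual nonlinear equation may be solvable for longer than its class. For infinite $\nu$ and a general compact $\cK$, we have proved that the slope bounds are attained, but not that existence fails at exactly $T^*$. Multidimensional systems, and diffusion or jump coefficients that contain $(z,\tz)$, are not treated here.

\section*{Appendix: Proof of Lemma \ref{local}}

Let $T-t\leq\eta\leq1$. Given $\zeta$ and a triple $V=(y,z,\tz)$, solve the forward equation with $V$ frozen. Then solve the backward equation with the resulting $x$, and call its solution $\hat V$. Write $\|V\|_*^2=E|(0,V)|^2_{t,T}$, and let $\Delta$ denote differences for two inputs. Since $\sigma$ and $f$ do not contain $(z,\tz)$, the inequalities of Doob, Cauchy--Schwarz and Gronwall give
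\begin{equation*}
E\sup_{t\leq s\leq T}|\Delta x_s|^2\leq C_K\big(E|\Delta\zeta|^2+\eta\|\Delta V\|_*^2\big).
\end{equation*}
The $L^2$ estimate for Lipschitz BSDEPs \cite{TL94,BBP97} gives $\|\Delta\hat V\|_*^2\leq C_{K,L}E\sup_s|\Delta x_s|^2$. For small $\eta$, the map $V\mapsto\hat V$ is therefore a contraction. This proves existence and uniqueness, and also \eqref{stab} with expectations on both sides.

By uniqueness, for $\Gamma\in\cF_t$ the solution with initial value $\one_\Gamma\zeta+\one_{\Gamma^c}\zeta'$ is $\one_\Gamma\Theta^{t,\zeta}+\one_{\Gamma^c}\Theta^{t,\zeta'}$. Applying the estimate to this initial value and to $\zeta'$ gives the conditional form \eqref{stab}. In particular, $|y_t^{t,\zeta}-y_t^{t,\zeta'}|\leq\Lambda|\zeta-\zeta'|$ a.s.

Define $\theta(t,a)$ for rational $a$ and extend it by continuity. The identity $y^{t,\zeta}_t=\theta(t,\zeta)$ holds for simple rational-valued $\zeta$ by the preceding paragraph, and for all $\zeta$ by approximation. Finally, uniqueness on $[s,T]$ gives $y_s^{t,\zeta}=\theta(s,x_s^{t,\zeta})$. \qed

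\end{document}
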